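# Weak MVI beyond −1/L: Extragradient Methods with Multi-Scale Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Extragradient with multi-step exploration finds approximate zeros of an $L$-Lipschitz operator under the weak Minty variational inequality (weak MVI) with parameter $\rho>-(1-1/e)/L$. Later methods cover $\rho>-1/L$. We extend the range to $\rho>-1/\ell$, where $\ell$ need only bound the inward growth of the operator at infinity. This includes the known range, and it allows every $\rho$ for bounded perturbations of monotone operators. Our first method explores at several scales and learns the directions in which monotonicity fails. It needs $O(\varepsilon^{-2})$ evaluations, with a constant that is exponential in an effective dimension and independent of the ambient one. Our second method needs $O(\log\frac1\varepsilon\log\log\frac1\varepsilon)$ evaluations in each fixed dimension $d\ge2$. We prove that this rate is optimal for every $\rho<-1/L$, even among randomized algorithms.

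## 1 Introduction

The weak MVI describes a class of nonconvex-nonconcave min-max problems that first-order methods can solve. Its parameter $\rho$ measures how far the gradient field may turn away from a solution, and much work has gone into widening the admissible range.

Diakonikolas et al. (2021) treated $\rho>-1/(8L)$, and Pethick et al. (2022) treated $\rho>-1/(2L)$. Fan, Li and Chen (2024) reached $\rho>-(1-1/e)/L$ by taking several exploration steps before each update. Alacaoglu et al. (2024) obtained $\rho>-1/L$, and Pethick et al. (2025) removed a logarithmic factor from their complexity. Bi (2026) showed that $\rho>-1/L$ is also the exact range of fixed-step optimistic gradient. Simple problems lie far outside this range: Fan et al. report $\rho L\approx-19$ for the planar Forsaken game.

In proximal methods, the restriction $\rho>-1/L$ ensures both that a useful exploration point exists and that a contraction finds it. We separate these two questions. Existence follows from the behavior of the operator at infinity, and the Lipschitz constant then affects only the cost of the search.

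**Our contributions** We use one condition at infinity (Assumption 3). It holds automatically when $\rho>-1/L$, and it cannot be dropped.

1. We extend the $O(\varepsilon^{-2})$ guarantee of multi-step extragradient to $\rho>-1/\ell$ (Theorem 4.1). The cost is governed by an effective dimension, which the algorithm need not know and which is zero in the previously known range.

2. In dimension $d$, we reduce the number of evaluations to $(C|\rho|L)^{d-1}\Lambda\log\Lambda$, where $\Lambda$ is of order $\log(1/\varepsilon)$ (Theorem 5.1). For constrained problems on bounded domains, this holds for every $\rho$ with no condition at infinity (Theorem 5.2).

3. We show that neither the rate $\Lambda\log\Lambda$ nor the exponent $d-1$ can be improved (Theorem 6.1).

**Related work** Projecting onto a halfspace obtained from an inexact proximal point is due to Solodov and Svaiter (1999). Pethick et al. (2022, 2025) and Fan et al. (2024) developed this approach for the weak MVI. Anagnostides et al. (2025) combined extragradient with cutting planes to obtain polylogarithmic dependence on $1/\varepsilon$ under the Minty condition, and Soleymani et al. (2026) gave a version based on resolvents. For Lipschitz operators accessed by evaluation, both allow a weak Minty parameter that is small in terms of $1/L$. Section 5 follows their outer scheme.

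Our exploration routines use Leray–Schauder continuation, Lyapunov–Schmidt reduction (see Deimling, 1985), and bisection guided by topological degree. For general Lipschitz fixed-point problems in fixed dimension, the deterministic query complexity has order $\varepsilon^{-(d-1)}$ (Hirsch et al., 1989; Chen and Deng, 2008). Learning a small unstable subspace recalls Shroff and Keller (1993), and using a failed contraction as a certificate recalls Carmon et al. (2017). The nested search in our first lower bound is inspired by the lower bound of Etessami et al. (2020) for Tarski fixed points.

## 2 Preliminaries

Given $F:\mathbb R^d\to\mathbb R^d$, we seek an *$\varepsilon$-zero*, meaning a point with $\|Fz\|\le\varepsilon$. For $\min_x\max_yf(x,y)$, take $F=(\nabla_xf,-\nabla_yf)$. Cost means the number of evaluations of $F$. The letter $C$ denotes an absolute constant that may change between occurrences.

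**Assumption 1** (Lipschitz continuity). *For all $u,v$, we have $\|Fu-Fv\|\le L\|u-v\|$.*

**Assumption 2** (Weak MVI). *There is a zero $z^*$ of $F$ such that $\langle Fz,z-z^*\rangle\ge\rho\|Fz\|^2$ for all $z$.*

Assumption 2 persists when $\rho$ decreases, so we take $\rho\le-1/(2L)$. For a starting point $z^0$, write
$$r=-\rho,\qquad \kappa=rL\ge\tfrac12,\qquad R\ge\|z^0-z^*\|.$$

**Assumption 3** (Behavior at infinity). *There are $\ell\in[0,1/r)$ and $B\ge0$ such that*
$$\langle Fz,z-z^*\rangle\ge-\ell\|z-z^*\|^2\quad\text{whenever }\|z-z^*\|\ge B.\tag{2.1}$$

Put $\delta=1-r\ell\in(0,1]$. If $\rho>-1/L$, Assumption 3 holds with $\ell=L$ and $B=0$. If $F$ is a monotone map plus a bounded map, then (2.1) holds for every $\ell>0$ with a suitable $B$, so every $\rho$ is admissible.

### 2.1 Preliminary algorithms

The $n$-step extragradient method of Fan et al. (2024) takes $n$ gradient descent-ascent steps from its current point $x$ to an exploration point $\bar z$. Its unrelaxed update is
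$$x^+=x-\Delta(x,\bar z)\frac{F\bar z}{\|F\bar z\|},\qquad \Delta(x,\bar z)=\frac{\langle F\bar z,x-\bar z\rangle-r\|F\bar z\|^2}{\|F\bar z\|}.\tag{2.2}$$
Here $\Delta(x,\bar z)$ is the signed distance from $x$ to the halfspace $\{u:\langle F\bar z,\bar z-u\rangle\ge\rho\|F\bar z\|^2\}$, which contains $z^*$. When this distance is positive, $x^+$ is the projection onto the halfspace, so
$$\|x^+-z^*\|^2\le\|x-z^*\|^2-\Delta(x,\bar z)^2.\tag{2.3}$$

### 2.2 Preliminary definitions

**Definition 2.1** (Effective dimension). *Let $\tau$ be the least trace of a matrix $M\succeq0$ such that, for all $u,v$,*
$$\langle Fu-Fv,u-v\rangle\ge-\ell\|u-v\|^2-\langle M(u-v),u-v\rangle.\tag{2.4}$$
*The effective dimension is $m=\min\{d,\lfloor6r\tau/\delta\rfloor\}$.*

This imposes no further assumption, since $M=LI$ always satisfies (2.4). If $\ell=L$, then $m=0$.

For a bounded open set $U$ and a continuous map $G$ without zeros on $\partial U$, let $\deg(G,U)$ be the Brouwer degree at $0$. We use the following standard properties (Deimling, 1985, Chapter 1).

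- Nonzero degree implies a zero in $U$. The identity has degree one if $0\in U$.
- Degree is invariant under homotopies without zeros on $\partial U$. In particular, two maps with positive inner product on $\partial U$ have equal degree.
- If all zeros in $U$ lie in disjoint open sets $U_1,U_2\subset U$, then $\deg(G,U)=\deg(G,U_1)+\deg(G,U_2)$.

Given a base scale $t_0>0$, we write
$$t_j=2^jt_0,\qquad\omega(w)=\max\{\|w\|,t_0\}.$$
An *$h$-net* of a bounded set is a maximal subset with pairwise distances at least $h$. Every point of the set is at distance less than $h$ from the net. If the set lies in an $n$-dimensional ball of radius $t$, the net has at most $(1+2t/h)^n$ points.

## 3 A Framework for Exploration beyond −1/L

For a point $x$ and a parameter $\eta>r$, define
$$G(w)=w+\eta F(x+w),\qquad K=1+\eta L.\tag{3.1}$$
The map $G$ is $K$-Lipschitz, and its zeros are the proximal steps from $x$. If $z=x+w$ and $Fz\ne0$, then $x-z=\eta Fz-G(w)$, which gives
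$$\frac{\langle Fz,x-z^*\rangle}{\|Fz\|}\ge\Delta(x,z)\ge(\eta-r)\|Fz\|-\|G(w)\|.\tag{3.2}$$
Thus exploration succeeds once $\|G(w)\|$ is small relative to $\|w\|$. Such points exist however large $\eta L$ is.

**Theorem 3.1.** *Under Assumptions 1–3, let $x\in\mathbb R^d$ and $\eta>r$. Every zero of $G$ satisfies*
$$\|w\|\le\frac{\eta}{\eta-r}\|x-z^*\|,$$
*and $G$ has degree one on every open ball about the origin of larger radius.*

The norm of such a zero is unknown, so our methods search over dyadic scales. Only relative accuracy is needed, and the cost of searching one scale is therefore independent of $\varepsilon$.

## 4 Multi-Scale Extragradient

The first method maintains a subspace $S$. It tries a net of starting points in $S$ and takes gradient steps in $S^\perp$. When these steps reveal a failure of strong monotonicity, it enlarges $S$.

Use (3.1) with
$$\mu=\delta/4,\qquad\eta=(1+2\mu)r,\qquad\theta=\frac{\mu^2}{88K^2}.$$
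Let $Q$ be the orthogonal projector onto $S^\perp$. Let $\mathcal N_j$ be a $(\theta t_j/2)$-net of $\{s\in S:t_{j-1}<\|s\|\le t_j\}$. For $j=0$, use $\{s\in S:\|s\|\le t_0\}$ instead.

---

**Algorithm 1** Multi-Scale Extragradient

Initialize $x=z^0$ and $S=\{0\}$. Stop as soon as an evaluated point is an $\varepsilon$-zero.

**Repeat** the following round. Set $t_0=\eta\|Fx\|/K$. For each level $j=0,1,\dots$ and each $p\in\mathcal N_j$:

1. Starting at $w=p$, iterate $w\leftarrow w-(\mu/K^2)QG(w)$ until $\|QG(w)\|\le\theta\omega(p)$. Call the result $w_p$. If a step leaves $\|QG(w)\|^2$ above $1-\mu^2/K^2$ times its previous value, add the direction of that step to $S$ and end the round.
2. If an earlier point $p'$ of this round satisfies
$$\mu\|Q(w_p-w_{p'})\|>K\|p-p'\|+\theta\omega(p)+\theta\omega(p'),$$
add the direction $Q(w_p-w_{p'})$ to $S$ and end the round.
3. If $\bar z=x+w_p$ satisfies $\Delta(x,\bar z)\ge\mu\omega(p)/2$, update $x$ by (2.2) and end the round.

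---

**Theorem 4.1.** *Under Assumptions 1–3, Algorithm 1 finds an $\varepsilon$-zero within*
$$\left(\frac{C\kappa}{\delta}\right)^{2m+5}\left(\frac{L^2R^2}{\varepsilon^2}+\log\Big(2+\frac{LB}{\varepsilon}\Big)\right)$$
*evaluations. It does not use $M$, $m$, $B$ or $R$.*

For $\rho>-1/L$ we may take $m=B=0$. This recovers the known dimension-free $O(\varepsilon^{-2})$ rate; we have not optimized the power of $\delta$. The case $M=0$ is also within reach of the proximal argument of Alacaoglu et al. (2024). The new case is $M\ne0$, where the proximal equation can be nonmonotone and have many solutions.

For example, add to a smooth convex-concave objective an average of terms $\psi_i(\langle a_i,x\rangle)$ with $|\psi_i'|,|\psi_i''|\le1$ and $\|a_i\|\le1$. The average of the matrices $a_ia_i^\top$, placed in the $x$-block, satisfies (2.4). Taking $\ell=1/(2r)$ gives $m\le12r$. If such a problem satisfies the weak MVI with any $\rho$, it is solved at rate $O(\varepsilon^{-2})$ with no explicit dependence on $d$.

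## 5 Exploration by Degree Bisection

In fixed dimension, the degree tells us which scales contain a proximal step. We can therefore select a scale by binary search. We also retain all previous halfspaces. Put
$$\Lambda=\log_2\Big(4+\frac{R}{r\varepsilon}\Big).$$

---

**Algorithm 2** Degree Bisection with Cutting Planes

Set $\eta=2r$, $t_0=r\varepsilon$ and $J=\lceil\Lambda\rceil+2$. Let $\mathcal C_0$ be the closed ball of radius $R+r\varepsilon$ about $z^0$.

**For** $k=0,1,\dots$:

1. Let $x$ be the centroid of $\mathcal C_k$, and define $G$ by (3.1).
2. Use the procedure of Lemma A.4 to find $w$ with $\|G(w)\|\le\omega(w)/6$.
3. Set $v=F(x+w)$. If $\|v\|\le\varepsilon$, return $x+w$.
4. Set $\mathcal C_{k+1}=\mathcal C_k\cap\{z:\langle v,x-z\rangle\ge0\}$.

---

**Theorem 5.1.** *Let $d\ge2$. Under Assumptions 1–3, Algorithm 2 finds an $\varepsilon$-zero within*
$$(C\kappa)^{d-1}\Lambda\log\Lambda\tag{5.1}$$
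*evaluations. Neither the algorithm nor the bound depends on $\ell$ or $B$.*

The next theorem covers compact convex constraints, by taking $A$ to be the normal cone.

**Theorem 5.2.** *Let $d\ge2$, let $F$ be $L$-Lipschitz, and let $A$ be maximally monotone with bounded domain. Suppose that $0\in(F+A)z^*$ and*
$$\langle v,z-z^*\rangle\ge-r\|v\|^2\quad\text{for all }z\text{ and all }v\in(F+A)z,$$
*where $r\ge1/(2L)$ is arbitrary. Then a point with $\operatorname{dist}(0,(F+A)z)\le\varepsilon$ can be found with (5.1) evaluations of $F$ and of a resolvent of $A$.*

## 6 Examples and Lower Bounds

Write $[a]_b^c=\min\{c,\max\{b,a\}\}$.

**Example 1** (A repelling solution). On $\mathbb C=\mathbb R^2$, let
$$Fz=\exp\big(i\pi[2-|z|]_0^1\big)z.$$
This map is $(1+2\pi)$-Lipschitz. Since $|Fz|=|z|$, Assumption 2 holds with $r=1$. Near the origin $Fz=-z$, so $r$ cannot be smaller, and $I+\eta F$ is nonmonotone for every $\eta>r$.

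Place this map on an unknown plane in $\mathbb R^d$. On the orthogonal complement, use any monotone $1$-Lipschitz map that vanishes at zero. Then $\langle Fz,z\rangle\ge-4$, so Theorem 4.1 applies with $\ell=1/2$, $B=3$ and $\tau\le2+4\pi$, uniformly in $d$.

**Example 2** (The condition $r\ell<1$ is sharp). For $(s,y)\in\mathbb R^{d-1}\times\mathbb R$, let
$$F(s,y)=\big(0,-\max\{L|y|,\min\{2\varepsilon,L\|s-s^*\|\}\}\big).$$
Assumptions 1 and 2 hold with $z^*=(s^*,0)$ and $r=1/L$, and (2.1) holds with $r\ell=1$. Unless $\|s-s^*\|<2\varepsilon/L$, the value of $F$ is independent of $s^*$ and has norm at least $2\varepsilon$. Letting $s^*$ range over a $(4\varepsilon/L)$-net of the ball of radius $R$ shows that a deterministic method needs $(LR/(4\varepsilon))^{d-1}$ queries to hit an $\varepsilon$-zero.

For the lower bounds, an algorithm is given $L,\rho,R,\varepsilon$ and $z^0$, as Algorithm 2 is. It makes $N$ adaptive queries and may use randomness. It succeeds if one of its queries is an $\varepsilon$-zero.

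**Theorem 6.1.** *Let $d\ge2$. Suppose that an algorithm succeeds with probability at least $1/2$ on every operator satisfying Assumptions 1–3 with $\|z^0-z^*\|\le R$.*

*(i) If $\kappa>1$, there are $c_\kappa,\Lambda_\kappa>0$, depending only on $\kappa$, such that $N\ge c_\kappa\Lambda\log\Lambda$ whenever $\Lambda\ge\Lambda_\kappa$.*

*(ii) If $\varepsilon<R/r$, then $N\ge\frac14(\kappa/101)^{d-1}$.*

For fixed $d\ge2$ and $\kappa>1$, the complexity is therefore $\Theta(\Lambda\log\Lambda)$. At accuracy $\varepsilon=R/(2r)$, it has order $\kappa^{d-1}$ in each fixed dimension.

The factor $\log\Lambda$ is absent when $\kappa<1$. In that case $m=0$, and Lemma A.3 shows that one level of Algorithm 1 gives $\Delta\ge\mu\varepsilon/(6L)$. Using this exploration in Algorithm 2 costs $O(\Lambda)$ for fixed $d$ and $\kappa$.

## 7 Conclusion

Multi-scale exploration extends the weak MVI range from $\rho>-1/L$ to $\rho>-1/\ell$, and it attains the optimal dependence on accuracy in fixed dimension. The guarantees count evaluations, not arithmetic operations, and their constants are exponential in the effective or ambient dimension. We have shown that the two factors in (5.1) are optimal separately. We do not claim that their product, or the constant in Theorem 4.1, is optimal. The lower bounds concern general operators, and saddle gradients may be easier.

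## A Technical Lemmas

Assumptions 1–3 are in force in Lemmas A.1–A.3.

**Lemma A.1.** *If $\eta\ell\le1$, $\|x-z^*\|\le D$ and $\|w\|\ge B+D$, then*
$$\langle G(w),w\rangle\ge(1-\eta\ell)\|w\|^2-3KD\|w\|.$$

*Proof.* The point $z=x+w$ satisfies $B\le\|z-z^*\|\le\|w\|+D$. Write $w=(z-z^*)+(z^*-x)$ and use $D\le\|w\|$ to obtain
$$\langle Fz,w\rangle\ge-\ell(\|w\|+D)^2-LD(\|w\|+D)\ge-\ell\|w\|^2-(3\ell+2L)D\|w\|.$$
Multiply by $\eta$, add $\|w\|^2$, and use $3\eta\ell+2\eta L\le3K$. ∎

The parameters of Algorithm 1 satisfy
$$1-\eta\ell\ge2\mu,\quad\frac{\eta-r}{\eta}\ge\mu,\quad\frac\eta\mu\le\frac{6r}\delta,\quad\frac K\eta\le3L,\quad\frac K\mu\le\frac{14\kappa}\delta.\tag{A.1}$$

**Lemma A.2.** *Throughout Algorithm 1, $\dim S\le m$.*

*Proof.* We show that each added direction has the form $e=w-w'\in S^\perp$, where
$$\langle G(w)-G(w'),e\rangle<\mu\|e\|^2.\tag{A.2}$$

In step 1, write $w=w'-\gamma g$, with $g=QG(w')$ and $\gamma=\mu/K^2$. If (A.2) fails, then $\langle QG(w)-g,g\rangle\le-\mu\gamma\|g\|^2$. Since $\|QG(w)-g\|\le K\gamma\|g\|$, this gives
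$$\|QG(w)\|^2\le(1-2\mu\gamma+K^2\gamma^2)\|g\|^2=(1-\mu^2/K^2)\|g\|^2,$$
and no direction is added.

In step 2, take $w=w_p=p+Qw_p$ and $w'=p+Qw_{p'}$. Then
$$\|QG(w)-QG(w')\|\le\theta\omega(p)+\theta\omega(p')+K\|p-p'\|<\mu\|e\|,$$
which gives (A.2).

By (2.4) and (A.1), the left side of (A.2) is at least $2\mu\|e\|^2-\eta\langle Me,e\rangle$. Hence $\langle Me,e\rangle>(\mu/\eta)\|e\|^2$. The added directions are mutually orthogonal, so there are at most $\eta\tau/\mu\le6r\tau/\delta$ of them. ∎

**Lemma A.3.** *Suppose that $\|x-z^*\|\le R$. Let $J\ge0$ be the least index with $t_J\ge B+3KR/\mu$. A round of Algorithm 1 started at $x$ ends at a level $j\le J$.*

*Proof.* Each execution of step 1 is finite, because the residual decreases geometrically unless the round ends. Suppose that levels $0,\dots,J$ are completed without ending the round.

For $s\in S$ with $\|s\|\le t_J$, give each processed point $p$ a weight $\pi_p(s)$ proportional to
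$$\max\{0,\theta\omega(p)-\|s-p\|\},$$
with the weights summing to one. Some weight is positive because $\omega(p)\ge t_j/2$ on $\mathcal N_j$. Thus
$$w(s)=s+\sum_p\pi_p(s)Qw_p$$
is continuous.

Fix $s$. Among the points with positive weight, let $p$ maximize $\omega(p)$, and put $h=\theta\omega(p)$. Any other such point $p'$ satisfies $\|p-p'\|\le2h$. Since step 2 did not end the round, $\|Qw_p-Qw_{p'}\|\le4Kh/\mu$. Consequently $\|w(s)-w_p\|\le5Kh/\mu$, and
$$\|G(w(s))-G(w_p)\|\le\tfrac5{88}\mu\omega(p),\qquad\|QG(w(s))\|\le\tfrac6{88}\mu\omega(p).\tag{A.3}$$

Let $P=I-Q$. If $\|s\|=t_J$, then $\omega(p)\le t_J\le\|w(s)\|$. Lemma A.1 and (A.1) give $\langle G(w(s)),w(s)\rangle\ge\mu\|w(s)\|^2$. Therefore
$$\langle PG(w(s)),s\rangle\ge\mu\|w(s)\|^2-\|QG(w(s))\|\,\|w(s)\|>0.$$
By the degree properties, $PG(w(s))=0$ for some $s$ in the ball. This is also true, trivially, when $S=\{0\}$.

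For the point $p$ associated with this $s$, (A.3) gives $\|G(w_p)\|\le\mu\omega(p)/8$. We claim that $\|w_p\|\ge\frac78\omega(p)$. If $\|p\|\ge t_0$, this follows from $\|w_p\|\ge\|p\|$. Otherwise it follows from
$$K\|w_p\|\ge\|G(0)\|-\|G(w_p)\|\ge Kt_0-t_0/8.$$
Thus $\eta\|F(x+w_p)\|\ge\|w_p\|-\|G(w_p)\|\ge\frac34\omega(p)$. By (3.2) and (A.1),
$$\Delta(x,x+w_p)\ge\left(\tfrac34-\tfrac18\right)\mu\omega(p).$$
Step 3 would have ended the round, a contradiction. ∎

**Lemma A.4.** *Let $d\ge2$, $K\ge1$ and $J\ge0$. Let $G:\mathbb R^d\to\mathbb R^d$ be any $K$-Lipschitz map whose degree on $\{\|w\|<t_J\}$ is defined and nonzero. A point with $\|G(w)\|\le\omega(w)/6$ can be found with $(CK)^{d-1}\log(J+2)$ evaluations of $G$.*

*Proof.* Call such a point *good*, and stop whenever one is evaluated. Set
$$U_{-1}=\emptyset,\quad U_j=\{\|w\|<t_j\},\quad V_j=U_j\setminus\overline{U_{j-1}},\quad h_j=\frac{t_j}{12K}\qquad(j\ge0).$$
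On $\overline{V_j}$ we have $\omega(w)/6\ge Kh_j$.

*Computing degrees.* To *scan* a subset of $\overline{V_j}$ means to evaluate $G$ on an $h_j$-net of it. Write $h_p=h_j$ for these sample points. If $p$ is not good, then $\|G(p)\|>Kh_p$, so $\langle G(w),G(p)\rangle>0$ whenever $\|w-p\|<h_p$. The known map
$$\widehat G(w)=\sum_p\max\{0,h_p-\|w-p\|\}\,G(p)$$
therefore has positive inner product with $G$ on every scanned set. In particular, $G$ has no zeros there. Once the boundary of a bounded open set has been scanned, the degree of $G$ on it equals that of $\widehat G$ and requires no further evaluations.

*Choosing a scale.* The degree is zero on $U_{-1}$ and nonzero on $U_J$. Scan $\partial U_J$ and perform binary search, scanning the sphere at each tested index. After $O(\log(J+2))$ scans, we obtain $j$ with $\deg(G,U_{j-1})=0$ and $\deg(G,U_j)\ne0$. Thus $\deg(G,V_j)\ne0$, and $\partial V_j$ has been scanned.

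To count the points in a sphere scan, center disjoint balls of radius $h_j/2$ at them. These balls lie in a shell of thickness $h_j$. Comparing volumes gives at most $2d(1+24K)^{d-1}$ points.

*Searching that scale.* Begin with the box $X=(-t_j,t_j)^d$. Halve $X$ by an axis-parallel hyperplane $\Pi$, and scan $\overline{V_j}\cap\overline X\cap\Pi$. By additivity, one half meets $V_j$ in a set of nonzero degree. Keep that half and continue, cycling through the coordinates.

After $i$ full sweeps, $X$ has circumradius $b_i=\sqrt d\,t_j2^{-i}$. Stop when $2b_i\le h_j$. The set $V_j\cap X$ contains a zero, so all its points then satisfy $\|G(w)\|\le Kh_j$ and are good.

A sweep starting with $b_i>h_j/2$ scans $d$ sets, each lying in a $(d-1)$-dimensional ball of radius $\min\{t_j,b_i\}$. All sweeps together therefore cost at most
$$d\sum_{i\ge0}\left(\frac{4\min\{t_j,b_i\}}{h_j}\right)^{d-1}\le d(48K)^{d-1}\sum_{i\ge0}\sqrt d\,2^{-i}\le(CK)^{d-1}.\qquad∎$$

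## B Proofs

***Proof of Theorem 3.1.*** At a zero of $G$, we have $\|w\|=\eta\|F(x+w)\|$. Inequality (3.2) gives $(\eta-r)\|F(x+w)\|\le\|x-z^*\|$, which proves the bound.

Choose $\eta_0\in(r,\eta]$ with $\eta_0\ell<1$. By Lemma A.1, the map with parameter $\eta_0$ has positive inner product with the identity on large spheres. It therefore has degree one on large balls. As the parameter runs through $[\eta_0,\eta]$, the bound just proved keeps all zeros in a fixed ball, so the degree remains one. Additivity lets us shrink the ball to any radius exceeding the stated bound. ∎

***Proof of Theorem 4.1.*** By (2.3), $\|x-z^*\|\le R$ throughout. Unless the algorithm stops at $x$, (A.1) gives $t_0\ge\varepsilon/(3L)$.

Since $\|G(p)\|\le Kt_0+K\|p\|\le2K\omega(p)$, step 1 uses at most $2+2(K/\mu)^2\ln(2K/\theta)$ evaluations. Lemma A.2 gives $|\mathcal N_j|\le(1+4/\theta)^m$. One level, together with the evaluation of $Fx$, thus costs at most
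$$E=(C\kappa/\delta)^{2m+3}.$$

A round that ends with a projection at level $j$ costs at most $(j+1)E\le4^jE$. Its projection distance is at least
$$\frac{\mu t_j}{4}\ge\frac{\mu2^j\varepsilon}{12L}.$$
By (2.3), the squares of these distances sum to at most $R^2$. Such rounds cost at most $144EL^2R^2/(\mu\varepsilon)^2$ in total.

Every other round enlarges $S$ or stops the algorithm, so there are at most $m+1$ of them. By Lemma A.3, each costs at most
$$E\left(2+\log_2\Big(1+\frac{3LB}\varepsilon+\frac{9KLR}{\mu\varepsilon}\Big)\right)\le CE\frac K\mu\left(\log\Big(2+\frac{LB}\varepsilon\Big)+\frac{L^2R^2}{\varepsilon^2}\right).$$
Adding these costs and using (A.1) proves the theorem. ∎

***Proof of Theorem 5.1.*** For $v=F(x+w)$ and $\eta=2r$, equations (3.1) and (3.2) give
$$\langle v,x-z^*\rangle\ge\big(r\|v\|-\|G(w)\|\big)\|v\|,\qquad\|w\|\le2r\|v\|+2\|G(w)\|.\tag{B.1}$$
Every centroid satisfies $2\|x-z^*\|\le4R+2r\varepsilon<t_J$. By Theorem 3.1, Lemma A.4 applies with $K=1+2\kappa\le4\kappa$. Each iteration costs at most $(C\kappa)^{d-1}\log\Lambda$.

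Suppose that an iteration does not return, so $\|v\|>\varepsilon$. We claim that $\|G(w)\|\le r\|v\|/2$. If $\|w\|\le t_0$, this follows from $\|G(w)\|\le r\varepsilon/6$. Otherwise it follows from
$$6\|G(w)\|\le\|w\|\le2r\|v\|+2\|G(w)\|.$$
Hence $\langle v,x-z^*\rangle\ge r\varepsilon\|v\|/2$. By induction, every $\mathcal C_k$ contains the ball of radius $r\varepsilon/2$ about $z^*$.

A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume (Grünbaum, 1960). After $k$ cuts we therefore have
$$(r\varepsilon/2)^d\le(1-1/e)^k(R+r\varepsilon)^d.$$
Thus $k\le Cd\Lambda$. The factor $d$ is absorbed into $C^{d-1}$. ∎

***Proof of Theorem 5.2.*** Keep $\eta=2r$ and the notation (3.1). For $z=x+w$, define
$$z^+=\Big(I+\frac\eta KA\Big)^{-1}\Big(z-\frac{G(w)}K\Big),\qquad\widetilde G(w)=2K(z-z^+),$$
$$v=Fz^++\frac{K(z-z^+)-G(w)}\eta\in(F+A)z^+.$$
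The resolvent is nonexpansive, so $\widetilde G$ is $6K$-Lipschitz. Moreover,
$$z^+-x+\eta v=G(z^+-x)-G(w)+K(z-z^+)$$
has norm at most $\|\widetilde G(w)\|$. Together with the weak MVI at $z^+$, this gives both inequalities in (B.1) with $\widetilde G$ in place of $G$.

In particular, zeros of $\widetilde G$ satisfy $\|w\|\le2\|x-z^*\|$. The difference $\widetilde G(w)-2Kw=2K(x-z^+)$ is bounded, because $z^+\in\operatorname{dom}A$. Hence $\widetilde G$ has degree one on large balls, and therefore on the ball of radius $t_J$.

Run Algorithm 2 with $\widetilde G$ and this $v$, returning $z^+$ when $\|v\|\le\varepsilon$. The preceding proof applies with Lipschitz constant $6K$. ∎

***Proof of Theorem 6.1 (i).*** Take $z^0=0$. We construct planar operators with $r=1$ and Lipschitz constant $\kappa$, and rescale at the end. For $d>2$, ignore the additional input coordinates and append zero output coordinates.

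*Construction.* Put $\beta=\sqrt{(\kappa^2-1)/2}$ and $q=e^{\pi/\beta}$. Define
$$\Phi(y,t)=\begin{cases}\big(0,-\max\{|y|,\min\{1,|t|\}\}\big),&y\le|t|,\\[2pt] y\big(\operatorname{sgn}(t)\sin\alpha,-\cos\alpha\big),\quad\alpha=\beta\ln(y/|t|),&|t|<y<q|t|,\\[2pt](0,y),&y\ge q|t|.\end{cases}$$
The pieces agree on their boundaries. The map is $\sqrt{1+\beta^2}$-Lipschitz in $y$. It is $\beta q$-Lipschitz in $t$, since $\beta q\ge1$. In all three cases,
$$\|\Phi(y,t)\|=\max\{|y|,\min\{1,|t|\}\}.\tag{B.2}$$

Let $H$ be a large integer and let $W=3q^{H+1}$. Choose $i^*$ uniformly from $\{1,\dots,4^H\}$ and each $a_i$, $i\in\mathbb Z$, uniformly from $\{1,\dots,H\}$, all independently. Set
$$\chi_i(s)=\big[2-2|s/W-i|\big]_0^1,\qquad\phi(s)=[s/W-i^*]_{-1}^1\,\max_iq^{a_i}\chi_i(s),$$
$$F(s,y)=\Phi(y,\phi(s)),\qquad z^*=(i^*W,0).$$

The function $\phi$ has Lipschitz constant at most $3q^H/W=1/q$. Hence $F$ is Lipschitz with constant $\sqrt{1+2\beta^2}=\kappa$. Also $Fz^*=0$ and $F_1(s,y)(s-i^*W)\ge0$. By (B.2),
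$$\langle Fz,z-z^*\rangle\ge yF_2(s,y)\ge-\|Fz\|^2.$$
The product $yF_2$ is nonnegative unless $0<y<q^{H+1}$, so it is bounded below. Thus Assumption 3 holds with any $\ell\in(0,1)$.

*Reduction to a search game.* Call $i$ *active* at $s$ if $\chi_i(s)>0$. At most two indices are active, and $\max_i\chi_i(s)=1$. If $i^*$ is not active, then $|\phi(s)|\ge1$ and $\|F(s,y)\|\ge1$. In that case $\phi(s)$ has the sign of $i-i^*$ for every active $i$.

Consider a game with probes $(i,b)\in\mathbb Z^2$. A probe with $i=i^*$ wins and ends the game. Any other probe reveals whether $b<a_i$, $b=a_i$ or $b>a_i$. Equality is called a *hit*, and it also reveals the sign of $i-i^*$.

To simulate a query $(s,y)$, probe each active $i$ with $b_i=\lfloor\log_q(y/\chi_i(s))\rfloor$. If $y\le0$, use $b_i=0$. Unless a probe wins, one of three cases occurs.

- Some $b_i<a_i$. Then $y\le|\phi(s)|$, and the answer is $(0,-\max\{|y|,1\})$.
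- All $b_i>a_i$. Then $y\ge q|\phi(s)|$, and the answer is $(0,y)$.
- Otherwise there is a hit. Hit indices have $q^{a_i}\chi_i(s)>y/q$, while the other active indices have $q^{a_i}\chi_i(s)\le y/q$. The hits therefore determine $\phi(s)$ and the answer.

Thus an algorithm that queries a point with $\|Fz\|<1$ within $N$ queries wins the game within $n=2N$ probes.

*The probability of winning.* Fix the algorithm's random seed. For fixed $i^*$, its decision tree is ternary and has at most $3^n$ leaves. A leaf containing hits at $H$ distinct indices has probability at most $H^{-H}$. So the probability of hitting at least $H$ distinct indices is at most $3^nH^{-H}$.

Now fix all the $a_i$ instead. Up to its winning probe, a run with fewer than $H$ distinct hit indices is determined by a string of $H$ signs. Over all such strings, at most $n2^H$ indices are probed. The probability of winning with fewer than $H$ distinct hit indices is therefore at most $n2^H/4^H$.

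If $n\le\frac12H\log_3H$, the total probability of winning is at most $H^{-H/2}+n2^{-H}$. This is less than $1/2$ for large $H$.

*Rescaling.* The operator $z\mapsto2\varepsilon F(z/(2r\varepsilon))$ is $L$-Lipschitz and satisfies Assumptions 2 and 3 with parameter $r$. Its $\varepsilon$-zeros correspond to points with $\|F\|\le1/2$. Its distinguished zero has norm at most $6r\varepsilon\,4^Hq^{H+1}$. Choose the largest $H$ for which this is at most $R$. For large $\Lambda$, this $H$ is at least a positive multiple of $\Lambda$ depending only on $\kappa$. ∎

***Proof of Theorem 6.1 (ii).*** The claim is trivial for $\kappa<64$, so let $\lambda=\kappa/16\ge4$. After translation and the rescaling $F\mapsto(R/r)F(\cdot/R)$, it suffices to treat $z^0=0$, $r=R=1$ and $\varepsilon<1$.

Fix a unit vector $e$ and run the algorithm on the reference field
$$F_0z=(1+\|z\|)e.$$
Choose $b\ge2$ so that, with probability at least $3/4$, all $N$ queries have norm at most $b-1$.

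*Construction.* For a unit vector $u$, let $\mathcal K$ be the closed cone with apex $u$, axis direction $u$ and half-angle $\pi/\lambda$. Choose a planar rotation through an angle at most $\pi$ that takes $-u$ to $e$.

For $\xi\in[0,1]$, define a self-map $\Psi_\xi$ of the unit sphere in two steps. First multiply the polar angle from $u$ by $1+\xi(\lambda-1)$, truncating at $\pi$ and preserving the azimuth. Then apply the fraction $\xi$ of the chosen rotation.

Thus $\Psi_0$ is the identity, and $\Psi_1=e$ at polar angles of at least $\pi/\lambda$. The map $\Psi_\xi$ is $\lambda$-Lipschitz in the spherical metric, because $\sin(a\varphi)\le a\sin\varphi$ for $a\ge1$ and $0\le a\varphi\le\pi$. It is also $\pi\lambda$-Lipschitz in $\xi$.

With $y=z-u$, define
$$\sigma(z)=\min\{1+\|z\|,\ \|y\|+\lambda\operatorname{dist}(z,\mathcal K)\},\qquad\xi(z)=\big[2-\|y\|/b\big]_0^1,$$
$$F_uz=\sigma(z)\Psi_{\xi(z)}(y/\|y\|),\qquad F_uu=0.$$
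We have $\|y\|\le\sigma(z)\le\|y\|+2$. The first inequality gives Assumption 2 with $z^*=u$ and $r=1$. For $\|y\|\ge2b$, the vector $F_uz$ is a positive multiple of $y$, so Assumption 3 holds with $\ell=0$.

The function $\sigma$ is $(1+\lambda)$-Lipschitz and vanishes at $u$. The direction of $F_u$ is constant outside $\mathcal K\cup\{\|y\|\ge b\}$. On this set, $\sigma\le2\|y\|$, and the direction has local Lipschitz constant at most $(1+2\pi)\lambda/\|y\|$. Hence $F_u$ has Lipschitz constant at most
$$1+\lambda+2(1+2\pi)\lambda\le16\lambda=\kappa.$$

*Hiding the cone.* If $\|z\|\le b-1$ and $\operatorname{dist}(z,\mathcal K)\ge2/\lambda$, then $F_uz=F_0z$. Points of $\mathcal K$ have norm at least one and make an angle of at most $\pi/\lambda$ with $u$. A point within distance $2/\lambda$ of $\mathcal K$ therefore makes an angle of at most
$$\pi/\lambda+\arcsin(2/\lambda)\le2\pi/\lambda$$
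with $u$.

Choose $u$ uniformly on the sphere, independently of the reference run. A spherical cap of angular radius $\varphi$ has probability
$$\frac{\int_0^\varphi\sin^{d-2}t\,dt}{\int_0^\pi\sin^{d-2}t\,dt}\le\frac{\varphi^{d-1}/(d-1)}{\pi/(d-1)}\le\varphi^{d-1}.$$
Except with probability at most $\frac14+N(2\pi/\lambda)^{d-1}$, the run on $F_u$ thus coincides with the reference run. It then fails, because $\|F_0z\|\ge1>\varepsilon$ everywhere. Success probability $1/2$ requires
$$N\ge\frac14\Big(\frac{\kappa}{32\pi}\Big)^{d-1}\ge\frac14\Big(\frac\kappa{101}\Big)^{d-1}.\qquad∎$$
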